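# The Value of Address Coverage under Marginally Exact Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A speculative decoder can end a round at a prefix it has already scored and then draft with exact first-token probabilities. Lee et al. (2026) proved that such coverage never helps over a run, provided verification is exact given the draft tree. We remove this hypothesis, which excludes block verification and other verifiers of sampled drafts. Suppose a decoder is exact after averaging over its tree, keeps target information only along its emitted path and uses trees of size at most $B$. For every $M\ge B$, we construct a never-covered decoder with trees of size at most $M$ and at most $M/(M-B+1)$ times as many expected target passes. Size may count scored prefixes or draft paths, so covering never pays with a single path. With two paths it can pay, and with $B$ paths the worst-case ratio is $1+(B-1)/(eM)+o(B/M)$ as $M/B$ grows. The first bound extends to decoders that keep off-path outputs when the target's branches are conditionally independent. Without that condition, covering can save a factor of order $B$.

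## 1 Introduction

Speculative decoding lets a language model emit several tokens in one forward pass (Leviathan et al., 2023; Chen et al., 2023). A drafter proposes a tree, the target scores its prefixes, and a verifier chooses a path. The pass returns a next-token distribution, or *row*, at each scored prefix. When the round ends at one of these prefixes, the decoder knows the next root row before it drafts again. Lee et al. (2026) call such a round *covered*.

Their main theorem compares whole runs. It concerns decoders that use target information only along the emitted path and whose verifier is exact given the tree. For each such decoder, a never-covered decoder scores no more prefixes and never falls behind.

We ask what happens when verification is exact only after averaging over the tree. This is the guarantee offered by speculative sampling and by block verification (Sun et al., 2025). A block verifier reads deeper rows before choosing its first token. It can favor a token whose draft turned out well and compensate when the draft turns out badly. A never-covered decoder must emit that token as soon as it scores the row, so it cannot replay this choice.

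We find that it can sample the rest of the round instead. It scores several independent copies of the part of the original tree below its own context. If the original verifier passes through that context on some copy, the comparator adopts the result. Otherwise it draws ordinary target tokens and tries again. Both outcomes are exact, and a supermartingale bounds the expected number of attempts.

The resulting theorem needs no extra passes for single-path drafts or for left-to-right verifiers. For arbitrary trees and verifiers, it needs at most twice as many passes at the same mean budget. Some loss is unavoidable, and we determine its leading term for large budgets. Finally, we show when off-path target outputs change the answer.

## 2 Related Work

**Speculation and verification.** SpecInfer verifies sampled trees token by token (Miao et al., 2024). Block verification judges a whole path and is optimal among valid single-path verifiers for a given drafter (Sun et al., 2025; Thomas et al., 2026). Traversal Verification and UniVer bring this lookahead to trees (Weng et al., 2025, 2026). Other work bounds acceptance on fixed trees and its growth with the budget (Pankratov and Alistarh, 2025; Hu et al., 2026; Pan, 2026). We compare whole decoders, whose drafting may depend on rows kept from earlier rounds.

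**Target information and reuse.** The closest result is Theorem 2 of Lee et al. (2026). We take two ideas from its proof: the comparator scores only the part of the original tree below its own context, and it draws tokens until it leaves the scored set. Their comparator shares the original's draws. Ours uses rejection sampling, because the original's draws can depend on rows that are not yet available.

**Sampling and round complexity.** Our Lemma 4 is a variant of block verification with initial weight below one. Our off-path example combines pointer chasing (Nisan and Wigderson, 1993) with a triangular bijection that is parallel in one direction and sequential in the other, as in inverse autoregressive flows (Kingma et al., 2016).

## 3 Setting and Comparison Criterion

Fix a finite vocabulary and an output length $n$. Write $u\preceq v$ when $v$ extends $u$, allowing equality. A target assigns an *output* from a finite set to every string shorter than $n$. The output at $u$ contains the row $p(\cdot\mid u)$ and possibly other data, such as hidden states. Every assignment is a valid target. For $u\preceq v$, $p(v\mid u)$ is the product of the transition probabilities from $u$ to $v$.

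A decoder's state $\sigma$ holds its context $c(\sigma)$, the outputs on a set $K(\sigma)$ of *retained* prefixes, and any other finite memory. The set $K(\sigma)$ is prefix-closed and contains every proper prefix of $c(\sigma)$. Initially the context and retained set are empty.

A round draws a trie $Q$ rooted at $c(\sigma)$ from a law $\nu_\sigma$ and scores it in one pass. The verifier then chooses a state $\sigma'$ whose context is a child of a node of $Q$, with
$$K(\sigma)\subseteq K(\sigma')\subseteq K(\sigma)\cup Q .$$
The round is *covered* if $c(\sigma')\in Q$. The run ends when the context has length $n$.

We require the probability of moving to $\sigma'$, averaged over $Q$, to be the same for all targets that agree with the outputs retained in $\sigma'$. Any decoder meets this requirement by retaining everything it scores.

**Definition 1 (Cuts and exactness).** A *fresh completion* of a string extends it to length $n$ by target draws. A random extension of $u$ is a *cut from $u$* if its fresh completion has law $p(\cdot\mid u)$. A decoder is *marginally exact* if $c(\sigma')$ is a cut from $c(\sigma)$ for every state and every target consistent with it. It is *exact* if its final output has the target law for every target.

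Marginal exactness implies exactness. Conditional exactness, assumed by Lee et al., asks for a cut given the tree as well.

**Definition 2 (Path information).** A decoder is *path-informed* if it retains outputs only on prefixes of its context, possibly including the context itself.

Its verifier may still read the whole trie, since only the averaged transition law is restricted. For example, the probability that block verification emits a string depends only on the rows along that string.

The *size* of a trie is either its number of scored prefixes, including the root, or its number of leaves, which counts draft paths. Unless stated otherwise, results hold for both measures. We write $R$ for the original decoder's number of passes and $R'$ for the comparator's.

## 4 Coverage and Verification

### 4.1 Covering over a run

Say that a verifier has *no lookahead* if, given the trie, the probability of retaining the output at $u$ never depends on outputs at $u$ or its extensions. Left-to-right verifiers have this property if they keep the root output whenever they are covered. Examples are speculative sampling and SpecInfer.

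**Theorem 1 (Covering over a run).** *Let a marginally exact, path-informed decoder use tries of size at most $B$. Each statement below holds for some marginally exact, never-covered decoder, simultaneously on all targets. Its tries are no deeper than the original's deepest trie.*

*(a) For any given integer $M\ge B$, its tries have size at most $M$ and*
$$\mathbb E[R']\le\frac{M}{M-B+1}\,\mathbb E[R].$$

*(b) Each of its tries has size at most $2B-1$ and, given the past, expected size at most $B$. Moreover, $\mathbb E[R']\le2\,\mathbb E[R]$.*

*(c) Suppose the original verifier has no lookahead. Then its tries have size at most $B$. On a common target stream, it has emitted at least as many tokens as the original after every pass, and more whenever the original ends that round with its root output retained.*

Part (c) obtains the pathwise comparison of Lee et al. without conditional exactness. Parts (a) and (b) allow any lookahead. Counting leaves and taking $M=B=1$ gives the following consequence.

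**Corollary 1 (Single drafts).** *For every marginally exact, path-informed decoder that drafts one path per round, some never-covered single-path decoder uses no longer drafts and no more expected passes.*

The proof follows the original one round at a time. At the comparator's position $u$, let $\Phi$ be the expected size of the original's trie below $u$, divided by the probability that its round retains $u$. An attempt succeeds with probability at least $\theta/(\theta-1+\Phi)$, where $\theta=M-B+1$. Attempts can be unlikely to succeed where $\Phi$ is large, but $\Phi$ is a supermartingale with initial mean at most $B$. Appendices A.1–A.3 give the proof.

### 4.2 When covering pays

Let $\rho(B,M)$ be the least factor with the following property. For every decoder in Theorem 1, some exact never-covered decoder with tries of size at most $M$ has $\mathbb E[R']\le\rho(B,M)\,\mathbb E[R]$ on every target. The factor must hold for all vocabularies, output sets and lengths.

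**Theorem 2 (The value of coverage).** *Let $W=B-1$ when size counts leaves and $W=B-4$ when it counts prefixes. If $W\ge1$ and $M\ge B$, then*
$$\rho(B,M)\ge1+\frac{W}{M+W}\Big(\frac{M}{M+W}\Big)^{M/W}\ge1+\frac{W}{e(M+W)}.$$
*For both measures, as $M/B\to\infty$,*
$$\rho(B,M)\le1+\frac{B-1}{eM}+o\Big(\frac BM\Big).$$
*In particular, the last bound is an equality when size counts leaves.*

Already $\rho(2,2)\ge31/27$ for draft paths. Thus the conclusion of Lee et al. is false under marginal exactness alone, and no finite budget $M$ restores it.

In the lower bound, the decoder drafts several guesses below a rare token and emits that token exactly when one guess is usable. A never-covered decoder emits the rare token first and must then find a usable guess. For the upper bound, we add a few paths that shrink $\Phi$ whenever an attempt fails. Proofs are in Appendices B.1 and A.4.

### 4.3 Off-path target outputs

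A law $\mu$ on targets is *branching* if it generates outputs from the root downward, drawing each independently from a distribution determined by its prefix and the outputs above it. Arbitrary dependence along a path is allowed.

**Theorem 3 (Off-path outputs).**

*(a) Let $\mu$ be branching. Parts (a) and (b) of Theorem 1 hold for every marginally exact decoder, path-informed or not, when pass counts are also averaged over $\mu$. The comparator may depend on $\mu$ and remains exact on every target.*

*(b) For all $B\ge2$ and $M$, there is a law on targets under which a marginally exact decoder finishes in three passes of at most $B$ prefixes. Under this law, every exact never-covered decoder with at most $M$ prefixes per pass needs more than $B-1$ passes on average. This holds even if it may also score prefixes that branch off inside its context.*

Lee et al. handle off-path outputs by letting the comparator score such branches. Part (b) shows that this extension fails under marginal exactness. The order $B$ is the largest possible, since ordinary decoding takes $n$ passes and a decoder scoring $B$ prefixes takes at least $n/B$. Proofs are in Appendices A.5 and B.2.

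## 5 Conclusion

The comparison between covered and never-covered decoding extends to marginally exact verifiers. For path-informed decoders, covering saves no passes with left-to-right verification and no expected passes with a single draft path. With several paths and lookahead it can save passes, but by at most a factor of two at equal mean budget. Larger savings require off-path outputs that carry information about other branches.

## Limitations

We count target passes. The comparator samples from conditional laws of the original decoder, and we do not claim that this is computationally efficient.

At equal hard caps, $\rho(B,B)$ remains undetermined. Theorem 2 gives a lower bound tending to $5/4$, and Appendix A.4 gives an upper bound of $O(\log B)$.

Decoders that retain outputs beyond the next root are treated only by Theorem 3. We do not treat decoders that are exact only over the whole run, such as those that carry residual distributions or verification draws across rounds (Sun et al., 2025; Zeng and Zanette, 2026).

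## A Proofs and Scope

### A.1 Restarting a round

Fix a target and a state $\sigma$ of a marginally exact decoder, and put $c=c(\sigma)$. Let $\Pr$ be the joint law of the next state $\sigma'$ and a fresh completion $X$ of $c(\sigma')$. Then $X$ has law $p(\cdot\mid c)$.

Let $Q_u$ be the part of $Q$ extending $u$, and let $w(u)$ be its expected size, with size zero for the empty set. Both size measures satisfy
$$w(c)\le B,\qquad\sum_xw(ux)\le w(u).\tag{1}$$
For $u\succeq c$ with $p(u\mid c)>0$ and $u\notin K(\sigma)$, define
$$G_u=\{u\preceq X,\ u\in K(\sigma')\},\qquad a(u)=\frac{\Pr(G_u)}{p(u\mid c)},\qquad\Phi(u)=\frac{w(u)}{\Pr(G_u)}.$$
We use $\Phi(u)$ only when $\Pr(G_u)>0$.

**Lemma 1.** *Given $u\preceq X$ and any value of $\sigma'$ with $u\notin K(\sigma')$, the string $X$ has law $p(\cdot\mid u)$. The same holds given $G_u$. Hence, for $v\succeq u$,*
$$\Pr(G_v\mid v\preceq X,\ G_u)=a(v)/a(u).$$

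*Proof.* Every proper prefix of $c(\sigma')$ is retained. So $u\preceq X$ and $u\notin K(\sigma')$ force $c(\sigma')\preceq u$, and all tokens after $u$ are fresh draws.

Given only $u\preceq X$, the law of $X$ is also $p(\cdot\mid u)$, by marginal exactness. Subtracting the cases just considered proves the claim for $G_u$.

Finally, $G_v\subseteq G_u$ by prefix closure, and $\Pr(v\preceq X,\ G_u)=a(u)\,p(v\mid c)$. ∎

**Lemma 2.** *If $U$ is a cut from $u$, then $\mathbb E[w(U)/p(U\mid u)]\le w(u)$.*

*Proof.* Let $Z$ be the fresh completion of $U$. For $v\preceq Z$, we have $\Pr(U=v\mid Z)=\Pr(U=v)/p(v\mid u)$, which depends only on $v$. Thus $|U|$ is a bounded randomized stopping time for $Z$. By (1), $w(Z_{1:j})/p(Z_{1:j}\mid u)$ is a supermartingale for $j\ge|u|$. Optional stopping gives the claim. ∎

We also use the fact that a cut followed by a further cut is a cut.

### A.2 The comparator

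Assume now that the original decoder is path-informed. The comparator simulates each original round in one *phase*. It holds a simulated state $\sigma$ and its own context $u$, called its *position*, with $c(\sigma)\preceq u$ and $u\notin K(\sigma)$. It has scored all proper prefixes of $u$ and nothing extending $u$. A phase alternates checks and passes, beginning with a check.

**Check.** Condition $\Pr$ on $u\preceq X$. If the phase has already made a pass, condition also on $G_{u^-}$, where $u^-$ is the position at which its last pass began. From this law, sample one of the following outcomes:

- a state $\sigma'$ with $u\notin K(\sigma')$, which ends the phase;
- the event $G_u$, which leads to a pass.

A state of the first kind retains only proper prefixes of $u$, so its probability is determined by outputs the comparator holds. Given $u\preceq X$, the events $G_u$ and $G_{u^-}$ are complements of unions of such outcomes. The check therefore needs no target pass.

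**Pass.** Fix an integer threshold $\theta\ge1$.

1. Draw independent *copies* $Q^1,Q^2,\ldots$ from $\nu_\sigma(\cdot\mid u\in Q)$ until the sizes of the $Q^i_u$ sum to at least $\theta$. Score the union $S$ of these subtries.
2. Run the original verifier independently on each copy. Supply the real outputs at prefixes comparable with $u$ and a fixed default output elsewhere. A copy *succeeds* if its next state retains $u$.
3. If some copy succeeds, take the state $\sigma'$ of the first successful copy and emit through $c(\sigma')$. This pass then ends the phase.
4. In either case, emit fresh target draws until the position lies outside $S$.

The trie $S$ has size at most $\theta+B-1$ and is no deeper than the deepest copy. Step 4 prevents coverage. Since $u\in S$, every pass emits a token. A check at length $n$ ends the phase, so all phases terminate.

**Lemma 3.** *Given that the pass succeeds, $\sigma'$ has law $\Pr(\cdot\mid G_u)$. The success probability $s$ satisfies*
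$$s\,\big(\theta-1+\Phi(u)\big)\ge\theta.\tag{2}$$

*Proof.* A state that retains $u$ has a context extending $u$, so it retains only prefixes comparable with $u$. Its transition probability is therefore unaffected by the default outputs. Such a transition also requires $u\in Q$.

One copy thus succeeds with state $\sigma'$ with probability $\Pr(\sigma')/\nu_\sigma(u\in Q)$. Its total success probability and its mean size below $u$ are
$$h=\frac{\Pr(G_u)}{\nu_\sigma(u\in Q)},\qquad\ell=\frac{w(u)}{\nu_\sigma(u\in Q)}.$$
In particular, $\Phi(u)=\ell/h\ge1$.

Call a copy *examined* if it is drawn and all earlier copies fail. This event depends only on earlier copies. Let $\kappa$ be the expected number examined. The pass succeeds with state $\sigma'$ with probability $\kappa\Pr(\sigma')/\nu_\sigma(u\in Q)$. This proves the first claim and gives $s=\kappa h$.

By Wald's identity, the examined copies have expected total size $\kappa\ell=s\Phi(u)$. Their total size is at least $\theta$ on failure and at least one on success. Hence $s\Phi(u)\ge(1-s)\theta+s$. ∎

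Given success, the new position is a cut from $u$, by Lemmas 1 and 3. Given failure, it is a cut because all emitted tokens are fresh draws. The comparator is therefore marginally exact on every target.

### A.3 Proof of Theorem 1

*Law of the simulated run.* We prove by induction that the simulated states follow the original's transition law. We also prove that, given these states, each phase starts at a cut from $c(\sigma)$. This is clear for the first phase.

Attach a law of $(\sigma',X)$ to each moment of a phase:

| Moment | Attached law |
|---|---|
| Start of the phase | $\Pr(\cdot\mid u\preceq X)$ |
| Just before a pass | $\Pr(\cdot\mid G_u)$ |
| After a failed pass | $\Pr(\cdot\mid u\preceq X,\ G_{u^-})$ |
| End of the phase | The chosen state and a fresh completion of the position |

The initial law has mean $\Pr$. Indeed, averaging over a cut gives $X$ its correct law and leaves the conditional law of $\sigma'$ given $X$ unchanged.

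Each step preserves the mean. For a check, this follows from Lemma 1. Given a successful pass, it follows from Lemma 3, since step 4 is a cut from $c(\sigma')$. Given a failed pass, the new position is a cut from $u$, and $X$ has law $p(\cdot\mid u)$ under $G_u$. The argument for the initial law then applies again.

The final law thus has mean $\Pr$. So $\sigma'$ has the correct law and, given $\sigma'$, the position is a cut from $c(\sigma')$. The position is also outside $K(\sigma')$, because any retained extension of a pass's root lies in $S$. This completes the induction.

The number of phases therefore has the law of $R$. It remains to bound the expected number of passes in a phase, given the preceding simulated states.

*Passes in a phase.* Let the phase make $T$ passes. Let $\Phi_i$ and $s_i$ be the value of $\Phi$ and the success probability at its $i$th pass, both zero if $i>T$. At the initial position $U$, the check leads to a pass with probability $a(U)$. Lemma 2 gives
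$$\mathbb E[\Phi_1]\le\mathbb E\Big[\frac{w(U)}{p(U\mid c)}\Big]\le B.$$

Suppose pass $i$ begins at $u$, and let $U$ now denote the position after a failure. By Lemma 1, another pass follows with probability $a(U)/a(u)$. Given the past before pass $i$,
$$\mathbb E[\Phi_{i+1}]\le\frac{1-s_i}{\Pr(G_u)}\;\mathbb E\Big[\frac{w(U)}{p(U\mid u)}\,\Big|\,\text{failure}\Big]\le(1-s_i)\,\Phi_i.\tag{3}$$
Taking expectations and telescoping gives the first inequality below. The second holds because a phase has at most one success.
$$\sum_i\mathbb E[s_i\Phi_i]\le B,\qquad\sum_i\mathbb E[s_i]\le1.\tag{4}$$

*Part (a).* Take $\theta=M-B+1$. Summing (2) over passes and applying (4) gives $\theta\,\mathbb E[T]\le\theta-1+B=M$.

*Part (b).* Let $m(\theta)$ be the expected total size of the copies at threshold $\theta$. This function is nondecreasing, with $m(1)=\ell\le B$ and $m(\theta)\ge\theta$. Let $\theta_0$ be the largest threshold with $m(\theta_0)\le B$. Choose $\theta\in\{\theta_0,\theta_0+1\}$ at random so that the expected total is exactly $B$.

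If $\theta_0=B$, then $m(\theta_0)=B$ and no randomization is needed. Hence $\theta\le B$ always, and the trie has size at most $2B-1$.

The first claim of Lemma 3 and the identity $\kappa\ell=s\Phi$ remain valid. After the first success, the remaining threshold is at most $\theta_0$, so the later copies have expected total size at most $B$. Splitting the total into examined and later copies gives $B\le s\Phi+sB$. Summing over passes and using (4) gives $\mathbb E[T]\le2$.

*Part (c).* Without lookahead, the probability $g(Q)$ that a copy succeeds is known before the pass. Draw one copy with probability proportional to $\nu_\sigma(Q)g(Q)$, score $Q_u$, and run its verifier conditioned on success. The resulting state has law $\Pr(\cdot\mid G_u)$, so every phase has at most one pass. After $t$ phases, the position extends the original's $t$th context and is not retained in its state. Both comparisons follow. ∎

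### A.4 Upper bound in Theorem 2

An *auxiliary path* starts at $u$, moves from $v$ to $vx$ with probability $w(vx)/w(v)$, and otherwise stops. Its last node lies in some trie of the original, so its size is at most $B$.

**Lemma 4.** *Let $0<\eta<1$. Using only rows on an auxiliary path, a procedure returns a string with probability exactly $\eta$. Given that it returns, the string $U$ is a cut from $u$ and satisfies $w(U)/p(U\mid u)<\eta\,w(u)$.*

*Proof.* For $p(v\mid u)>0$, put $\lambda(v)=\eta\,w(u)\,p(v\mid u)/w(v)$, with value $\infty$ if $w(v)=0$. Call such a $v$ *open* if $\lambda(v)\le1$. The string $u$ is open, and no string of length $n$ is open. The first non-open string along a fresh completion of $u$ is a cut satisfying the stated inequality. We sample from its law.

Define a recursive call at an open node $v$ of the path. Let $r$ be the row mass of the non-open children of $v$. If the path continues to an open child, call the procedure there and return its result, if any. If nothing has been returned, then with probability
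$$\frac{\lambda(v)\,r}{1-\lambda(v)(1-r)}\le1$$
return a non-open child drawn in proportion to the row. When $r=0$, this step is omitted.

We claim that, given the path reaches $v$, the call returns each first non-open descendant $z$ with probability $\lambda(v)p(z\mid v)$. By backward induction, the probability through an open child $vx$ is
$$\frac{w(vx)}{w(v)}\,\lambda(vx)\,p(z\mid vx)=\lambda(v)\,p(z\mid v).$$
These terms sum to $\lambda(v)(1-r)$. The last step therefore gives each non-open child $vx$ probability $\lambda(v)p(x\mid v)$. The lemma follows from $\lambda(u)=\eta$. ∎

*Modified pass.* Put $j=\lfloor M/B\rfloor$, $J=\lceil\sqrt j\rceil$ and $k=j-J-1$, with $j$ large. Use threshold $\theta=kB$ and add $J$ independent auxiliary paths to $S$. The total size is at most $M$.

If all copies fail, apply Lemma 4 to each auxiliary path with $\eta=J^{-1/2}$. Emit the first returned string, if there is one, and proceed to step 4. The pass still counts as a failure, and its new position is still a cut from $u$. The induction of Appendix A.3 is unchanged.

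By Lemmas 2 and 4, the expectation in (3) is now at most $\beta w(u)$, where $\beta=\eta+(1-\eta)^J\to0$. Hence
$$\sum_i\mathbb E[\Phi_i]\le\frac{B}{1-\beta}.\tag{5}$$

*Failure probability.* Let $z=1+B/\Phi$, and let $L\le B$ be the size of one copy below $u$. Convexity gives $z^{L/B}\le1+L/\Phi$, so
$$\mathbb E\big[z^{L/B}\,\mathbf 1_{\text{copy fails}}\big]\le1-h+\ell/\Phi=1.$$
The product of these variables over successive copies is a nonnegative supermartingale. If the pass fails, the product is at least $z^k$ when drawing stops. Therefore
$$1-s\le(1+B/\Phi)^{-k}\le\frac{\Phi}{eB(k-1)}.$$
The last step uses the fact that $x(1+x)^{-k}$ is maximized at $x=1/(k-1)$.

Use the second bound when $\Phi\ge\sqrt k$ and the first otherwise. Since $\Phi\ge1$, we obtain $1-s\le\gamma(\Phi-1)+\tau$, where
$$\gamma=\frac1{eB(k-1)(1-k^{-1/2})},\qquad\tau=(1+k^{-1/2})^{-k}.$$

*Counting passes.* Every pass is a failure or the phase's only success. With (5), this gives
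$$\mathbb E[T]\le1+\gamma\Big(\frac B{1-\beta}-\mathbb E[T]\Big)+\tau\,\mathbb E[T].$$
As $M/B\to\infty$, we have $\gamma=(1+o(1))/(eM)$, $\beta=o(1)$ and $\tau=o(B/M)$. Thus
$$\mathbb E[T]\le\frac{1+\gamma B/(1-\beta)}{1+\gamma-\tau}=1+\frac{B-1}{eM}+o\Big(\frac BM\Big).\qquad∎$$

*Equal caps.* Alternatively, use no copies and one auxiliary path with $\eta=1/2$, counting every pass as a failure. Then $\beta=3/4$. Since $\Phi\ge1$ at every pass, $\Pr(T\ge i)\le\mathbb E[\Phi_i]\le B(3/4)^{i-1}$. Summing gives $\rho(B,B)\le\log_{4/3}B+5$.

### A.5 Proof of Theorem 3(a)

*Histories.* A *history* $\xi$ is a string $u$ together with the outputs at its proper prefixes. Its fresh completion alternately draws an output from $\mu$ and a token from that output's row.

Let $\mu_\sigma$ fix the outputs retained in $\sigma$ and generate the others from $\mu$. Because $K(\sigma)$ is prefix-closed, this is the conditional law given those outputs. If the target has law $\mu_\sigma$, our requirement on states implies that it has law $\mu_{\sigma'}$ given the next state.

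Let $\Pr$ now average over $\mu_\sigma$ as well, and let $\Xi$ be the history of $X$. We repeat Appendices A.1–A.3 with histories as positions and
$$G_\xi=\{\xi\preceq\Xi,\ u\in K(\sigma')\},\quad a(\xi)=\Pr(G_\xi\mid\xi\preceq\Xi),\quad\Phi(\xi)=\frac{w(u)}{p(u\mid c)\,a(\xi)}.$$
A cut from $\xi$ is a random extension whose fresh completion has the same law as that of $\xi$. At the start of a phase, the induction asserts that the fresh completion of the position has the law of $\Xi$.

Lemma 1 holds for histories, since outputs at and below an unretained prefix still follow $\mu$ given the history. Lemma 2 uses the same supermartingale. The real outputs at and below the comparator's position are unscored, so they too follow $\mu$ given its past. Checks are computed from $\mu$. The pass needs two changes.

*Copies.* For each copy, replace the defaults by an independent draw from $\mu$ with the outputs of $\sigma$ and $\xi$ fixed. Real outputs are still used at and below $u$. A copy succeeds if $u\in K(\sigma')$ and a fresh completion of $c(\sigma')$ passes through $u$. When $c(\sigma')\preceq u$, the latter is decided by a coin with probability $p(u\mid c(\sigma'))$. On success, emit through the longer of $u$ and $c(\sigma')$.

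Fix the real outputs $Y$ at and below $u$. The completion passes through $u$ with probability $p(u\mid c)$. The contribution of states that do not retain $u$ is independent of $Y$. Hence a copy succeeds with probability $h=p(u\mid c)a(\xi)/\nu_\sigma(u\in Q)$ for every $Y$, and $\ell/h=\Phi(\xi)$.

The proof of Lemma 3 now applies for each $Y$. Given success, the state has law $\Pr(\cdot\mid G_\xi,Y)$. The success probability $s(Y)$ is at least $s_0$, where $s_0=\theta/(\theta-1+\Phi)$ for part (a) and $s_0=B/(B+\Phi)$ for part (b).

For each value of the simulated outputs, the fixed-target form of Lemma 1 shows that success gives a cut from $u$. The pass is therefore exact on every target.

*Removing the dependence on $Y$.* Since $s(Y)$ can vary, success can bias the target. We correct this by recording some successes as failures, which changes no token emitted in that pass.

Let $P$ be the law of the pass, averaged over $Y$, and let $\xi'$ be its final position. Define
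$$r(\sigma',\xi')=\frac{P(\text{success},\sigma',\xi')}{\Pr(\sigma',\ \xi'\preceq\Xi\mid G_\xi)}.$$
Both laws continue from $\xi'$ by fresh completion. So the successful outcomes $(\sigma',\Xi)$ have density $\sum_{\xi'\preceq\Xi}r(\sigma',\xi')$ relative to $\Pr(\cdot\mid G_\xi)$. Because $h$ does not depend on $Y$, conditioning on $G_\xi$ leaves the law of $Y$ unchanged. The density is thus an average of values $s(Y)$ and is at least $s_0$.

Record a success at $(\sigma',\xi')$ with probability
$$\min\Big\{1,\ \frac{\big(s_0-\sum_{\xi''\prec\xi'}r(\sigma',\xi'')\big)_+}{r(\sigma',\xi')}\Big\}.$$
Along every complete history, the recorded masses sum to exactly $s_0$. A recorded success therefore has probability $s_0$, and given it, $(\sigma',\Xi)$ has law $\Pr(\cdot\mid G_\xi)$.

The new position is a cut from $\xi$ unconditionally. By Lemma 1, it is also a cut given a recorded success. By subtraction, it is a cut on the complementary event, which we treat as failure.

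These are the properties of a pass used in Appendix A.3, so its proof applies with $s=s_0$. For targets outside the support of $\mu$, conditioning on outputs means fixing them, and an undefined recording probability is set to zero. ∎

## B Examples in Which Covering Pays

### B.1 Lower bound in Theorem 2

*Targets.* Take the vocabulary $\{0,\ldots,N-1\}$, length $n=2b+2$ and a rational $\delta\in(0,1)$ with $\delta N$ an integer. Put $\varepsilon=1-(1-\delta)^W$.

Each odd-length prefix $c$ receives an independent uniform pair of distinct tokens $(x_c,y_c)$. Its output names this pair, and its row gives the two tokens probabilities $1-\varepsilon$ and $\varepsilon$. The row at $cy_c$ is uniform on an independent random set $A_c$ of size $\delta N$. Every other even-length prefix emits $0$. This law is branching.

*The covering decoder.* Suppose $|c|\le n-3$ and the decoder retains a root output of the form above, with pair $(x,y)$. It draws independent uniform tokens $z_1,\ldots,z_W$ and scores
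$$c,\quad cx,\quad cx0,\quad cy,\quad cyz_1,\ \ldots,\ cyz_W.$$
This trie has size at most $B$. The verifier distinguishes two cases.

- If the row at $cy$ is uniform on a set of size $\delta N$, it emits $yz_i$ for the first $z_i$ in that set and retains the output there. If there is no such $z_i$, it takes branch $x$.
- For any other row, with probability $\varepsilon$ it emits $y$ and a fresh draw, retaining no root output. Otherwise it takes branch $x$.

On branch $x$, it emits $x$ and a fresh draw, and retains the new root output if that draw is $0$. In all other states, it scores $c$ and, if $|c|<n-1$, also $c0$. It then emits one fresh token and retains the new root output if it was scored.

On every target, a round of the first kind emits $xz$ with probability $(1-\varepsilon)p(z\mid cx)$ and $yz$ with probability $\varepsilon\,p(z\mid cy)$. Whether the root output is retained is determined by the emitted string and the outputs along it. The decoder is therefore marginally exact and path-informed.

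On the targets above, it emits one token in its first round, two in each of the next $b$ rounds and one in its last. So $R=b+2$.

*Never-covered decoders.* Consider any exact never-covered decoder with at most $M$ leaves per trie. It makes at most $n$ passes, each with at most $Mn$ edges. No prefix is scored twice, since every round ends outside its trie.

Call the run *lucky* if some pass scores an odd-length prefix $c$ together with $cx_c$ or $cy_c$. The pair at $c$ is independent of everything seen before that pass. Hence the run is lucky with probability at most $2Mn^2/N$.

If the run is not lucky, a pass that scores an odd-length prefix of the final output ends exactly one token later. So passes end at each of the $b+1$ positive even lengths.

Now fix $0\le i<b$, and let $c$ be the output's prefix of length $2i+1$. By exactness, a pass starts at $cy_c$ with probability at least $\varepsilon-2Mn^2/N$. The set $A_c$ is then still uniform given the past. The trie has at most $M$ children of its root, and they all miss $A_c$ with probability at least
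$$\prod_{j=0}^{M-1}\Big(1-\frac{\delta N}{N-j}\Big)\longrightarrow(1-\delta)^M\qquad(N\to\infty).$$
The next token must lie in $A_c$, so in this case the pass ends at the odd length $2i+3$. Averaged over targets,
$$\mathbb E[R']\ge b+1+b\,\varepsilon(1-\delta)^M-o(1).$$
Some target attains at least this average. Letting $N\to\infty$ and then $b\to\infty$ gives
$$\rho(B,M)\ge1+\big(1-(1-\delta)^W\big)(1-\delta)^M.$$
Finally, let $(1-\delta)^W$ approach $M/(M+W)$ and use $(1+W/M)^{-M/W}\ge1/e$. ∎

### B.2 Proof of Theorem 3(b)

*Targets.* Put $k=B-1$ and $n=k+3$. The vocabulary consists of ordinary tokens $x\in\mathbb Z_N^k$ and pointer tokens $\langle y,d\rangle$, where $y\in\mathbb Z_N$ and $d\in\mathbb Z_N^i$ for some $1\le i\le k$. Draw independently and uniformly:

- a key $y\in\mathbb Z_N$;
- a value $f(d)\in\mathbb Z_N$ for each $d$ of length $1,\ldots,k-1$;
- a string $g(x)$ of $k+1$ ordinary tokens for each ordinary token $x$.

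Define a bijection $d\mapsto x(d)$ of $\mathbb Z_N^k$ by
$$x_1=d_1,\qquad x_{i+1}=d_{i+1}-f(d_{1:i}).$$

The first token is fixed; call this one-token prefix $c$. The output at $c$ reveals $y$, and its row is uniform on ordinary tokens. After $cx$, the target emits $g(x)$ deterministically. With the correct key, the output at $c\langle y,d\rangle$ reveals $f(d)$ if $|d|<k$ and $g(x(d))$ if $|d|=k$. All other outputs are constant.

*The covering decoder.* The first pass scores the empty prefix and $c$, and emits one target draw. The second draws a uniform $d\in\mathbb Z_N^k$, scores $c$ and the $k$ prefixes $c\langle y,d_{1:i}\rangle$, and emits $x(d)$. The third scores the $k+1$ prefixes along the revealed continuation and traverses them with fresh draws.

On other targets, the decoder reads missing values as defaults. It uses the second step only if it holds a uniform row on ordinary tokens at $c$, and it decodes token by token whenever these steps do not apply. The map $d\mapsto x(d)$ is a bijection for every $f$, so the decoder is marginally exact on every target.

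*Never-covered decoders.* Let pass $t_0\in\{1,2\}$ be the first to score $c$. Since this pass is not covered, it emits the second token $x$. Let $d$ be the preimage of $x$. The whole run scores at most $nM$ prefixes.

Call stage $0$ *lucky* if, by pass $t_0$, the decoder scores a pointer with the correct key or an extension of $cx'g(x')_1$ for some $x'$. These prefixes are chosen independently of $(y,f,g)$, so the probability is at most $nM/N$.

If stage $0$ is not lucky, $x$ is a function of the decoder's randomness, $y$ and the first tokens $g(x')_1$. We use this function to define $x$ on all outcomes.

For $1\le i\le k-1$, call stage $i$ *lucky* if, by pass $t_0+i$, the decoder scores either a correct-key pointer whose index extends $d_{1:i+1}$ or an extension of $cx\,g(x)_{1:i+1}$. Let $I_i$ consist of:

- the decoder's randomness, $y$ and $x$;
- $g(x)_{1:i}$ and all $g(x')$ with $x'\ne x$;
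- all $f(d')$ for which $d'$ does not extend $d_{1:i}$.

Given $I_i$, the values $f(d_{1:i})$ and $g(x)_{i+1}$ are uniform. Hence so is $d_{i+1}$.

If no earlier stage is lucky, $I_i$ determines every output received through pass $t_0+i-1$. To see this for a pointer of full length whose index $d'$ does not extend $d_{1:i}$, note that $I_i$ determines $x(d')$ and that $x(d')\ne x$. Thus $I_i$ determines all prefixes scored through pass $t_0+i$, and stage $i$ is the first lucky stage with probability at most $nM/N$.

With probability at least $1-knM/N$, no stage is lucky. The prefix $cx\,g(x)_{1:k}$ is then unscored through pass $t_0+k-1$, although it must be scored before the last token is emitted. The run takes at least $t_0+k\ge B$ passes. Choosing $N>BknM$ gives $\mathbb E[R']>B-1$. ∎
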